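# On the Limits of Compression for Distributed Optimization under Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication in distributed optimization can be reduced by compressing the workers' messages and by exploiting a reference loss stored on the server. We determine, up to logarithmic factors and word length, how much the two can achieve together. Suppose that $M$ workers hold losses on $\mathbb R^n$ whose Hessians are within $\delta$ of the reference Hessian, and that their average is $\mu$-strongly convex. Put $\kappa=\delta/\mu$. Once $n$ is polynomially large in $\kappa$, halving the suboptimality requires $\Omega(n\min\{\kappa^2,M^{3/4}\sqrt\kappa\})$ bits. The bound holds for quadratic losses and for every randomized interactive protocol, even with a free downlink. The same proof gives the bound $nM^{3/4}/\sqrt\varepsilon$ for distributed PCA with accuracy $\varepsilon\le M^{-1/2}$, and $n\sqrt M\kappa$ for bilinear saddle-point problems with $\kappa\ge\sqrt M$.

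## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}\Big\{f(x)=\frac1M\sum_{i=1}^M f_i(x)\Big\},$$
where worker $i$ holds the possibly nonconvex loss $f_i$ and the server holds a trusted reference loss $f_0$. Shestakov, Aletov and Beznosikov [1] study this architecture with Byzantine workers and compress gradients by Johnson–Lindenstrauss (JL) sketches of dimension $k$. Their admissible stepsize is of order $k/n$, so in their guarantee the extra iterations cancel the saving per message. This raises a question that is already present without attacks: how much total communication can compression save when the server has a good reference?

The standard measure of the quality of a reference is Hessian similarity. With $\kappa=\delta/\mu$, uncompressed methods solve quadratic problems in $\widetilde O(\sqrt\kappa)$ rounds [2], and hence send $\widetilde O(nM\sqrt\kappa)$ numbers. Sampling workers [3] or compressing their messages [4] lowers this to $\widetilde O(n(M+M^{3/4}\sqrt\kappa))$, the rate familiar from sums of nonconvex functions [5].

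The corresponding lower bounds restrict the algorithm, for example through a span condition or a prescribed compressor [2, 3, 6, 7]. Their proofs track which coordinates of the iterates are nonzero. Such proofs do not apply to a lifted Gaussian sketch $S^\top Sg$, which makes all coordinates nonzero at once. Arjevani and Shamir [2] asked for multi-round lower bounds without structural assumptions. The unrestricted bounds in [8, 9] have order $nM$ up to precision factors, and Alistarh and Korhonen [8] leave the dependence on conditioning open.

**Our contributions.** We

- prove that every protocol needs $\Omega(n\min\{\kappa^2,M^{3/4}\sqrt\kappa\})$ bits under similarity, so for $\kappa\ge\sqrt M$ no compression scheme improves on the known $M^{1/4}$ saving beyond logarithmic and precision factors;
- obtain the analogous $M$-worker bounds for PCA and saddle-point problems;
- show, as the main tool, that two independent random matrices satisfy the subordination equations of free probability after conditioning on a small amount of information.

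## 2 Main Result

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Scalars are identified with multiples of the identity. Mutual information $I$, differential entropy $h$ and relative entropy $\mathrm{KL}$ are measured in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Similarity).** The functions $f_0,\dots,f_M$ are quadratic, $f$ and $f_0$ are $\mu$-strongly convex, and
$$\|\nabla^2f_i-\nabla^2f_0\|\le\delta,\qquad \nabla f_i(0)=\nabla f_0(0),\qquad i=1,\dots,M.$$

Restricting to quadratics whose gradients agree at the origin only strengthens a lower bound.

**Definition 1 (Protocol).** All parties know $f_0$ and share unlimited randomness. At each step, the previous bits and the randomness determine a worker. That worker sends one bit, an arbitrary measurable function of its input, the previous bits and the randomness. A *$B$-bit protocol* stops after at most $B$ steps. Its output is a function of the transcript and the public data.

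Anything the server could send is already available to the workers, so the downlink is free. Local computation is unlimited.

### 2.2 Lower Bound

**Theorem 1.** Let $M\ge4$, $\kappa=\delta/\mu\ge C$, and let $n\ge\kappa^{100}$ be even. Suppose that on every instance satisfying Assumption 1, a $B$-bit protocol returns $\hat x$ with
$$f(\hat x)-\min f\le\tfrac12\,(f(0)-\min f)$$
with probability at least $2/3$. Then
$$B\ge c\,n\min\{\kappa^2,\;M^{3/4}\sqrt\kappa\}.$$

The proof is in Appendix C. For $\kappa\ge\sqrt M$, the bound matches the $\widetilde O(nM^{3/4}\sqrt\kappa)$ real numbers sent in [3, 4]. For $\kappa<\sqrt M$, matrix Hoeffding shows that $O(\kappa^2\log n)$ random workers approximate $\nabla^2f$ within $\mu/10$. Running the same methods on them sends $\widetilde O(n\kappa^2)$ numbers.

All workers in Theorem 1 are honest. It therefore also applies to any Byzantine-robust method that reaches this accuracy when no attack occurs.

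### 2.3 The Hard Instance

Let $n=2m$, and let $\gamma$ be the law of an $m\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Draw $G_1,G_2$ independently from $\gamma$ conditioned on having norm at most $3$. Let $G$ be the $n\times n$ matrix obtained by stacking them. For $0<\lambda\le1$ and $g=1,2$, put
$$A_g=G_g^\top G_g,\qquad A=A_1+A_2,\qquad H=A+\lambda,\qquad R=H^{-1}.$$
Thus $A_g\preceq9$ and $\lambda\preceq H\preceq19$.

The trace of $R$ has order $n/\sqrt\lambda$, and most of it comes from only $O(n\sqrt\lambda)$ eigenvectors. Nevertheless, locating them while keeping $G_1$ and $G_2$ conditionally independent requires $\Omega(n^2)$ information.

**Theorem 2.** There are absolute constants $c_0,\lambda_0\in(0,1)$ with the following property. Let $\lambda\le\lambda_0$ and $n\ge\lambda^{-100}$. Suppose that $G_1,G_2$ are conditionally independent given a random element $\Pi$, and that $I(G;\Pi)\le c_0n^2$. Then every $\Pi$-measurable orthogonal projector $P$ of rank at most $n/2$ satisfies
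$$\mathbb E\operatorname{tr}\big((I-P)R\big)\ge c_0\,n/\sqrt\lambda .$$

To obtain the dependence on $M$, we split each $A_g$ into Gaussian additive shares. The next lemma shows that this divides the information leaked per bit by the number of shares.

**Lemma 1 (Sharing).** Let $p\ge2$, and let $s_g\in\mathbb R^D$ be a function of $G_g$. For $g=1,2$ and $i\le p$, give player $(g,i)$ the vector
$$X_{gi}=\frac{s_g}{\sqrt p}+Z_{gi}-\frac1p\sum_{j=1}^pZ_{gj},$$
where the $Z_{gi}$ are independent standard Gaussian vectors. Let $\Pi$ consist of the transcript and shared randomness of a $B$-bit protocol among these players. Then $G_1,G_2$ are conditionally independent given $\Pi$, and
$$I(G;\Pi)\le\frac{2B}{p-1}+2\,\mathbb E\big(\|s_1\|^2+\|s_2\|^2\big).$$

We show that $O(n\sqrt\lambda)$ calls to a solver produce a projector violating the conclusion of Theorem 2. By Lemma 1, these calls must cost $\Omega(pn^2)$ bits in total. Averaging the shares shrinks $A$ by a factor of order $\sqrt p$, so $\lambda\asymp\sqrt p/\kappa$. One call therefore costs $\Omega(np^{3/4}\sqrt\kappa)$.

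Several ingredients have earlier sources. Small Wishart eigenvalues were used for query lower bounds in [10]. Lemma 1 is in the spirit of distributed data processing inequalities [11]. Our conditioning argument combines pinning [12] with the rotation trick for proving Gaussian extremality [13]. The equations it produces are matrix-valued versions of those in [14].

## 3 Extensions

### 3.1 Principal Component Analysis

**Theorem 3.** Let $M\ge4$, $\varepsilon\le c$, and let $n\ge\varepsilon^{-100}$ be even. Worker $i$ holds a matrix $0\preceq C_i\preceq I$, and $\bar C$ is their average. Suppose that on every such input a $B$-bit protocol returns, with probability at least $2/3$, a unit vector $y$ with $y^\top\bar Cy\ge\lambda_{\max}(\bar C)-\varepsilon$. Then
$$B\ge c\,n\min\{\varepsilon^{-2},\;M^{3/4}\varepsilon^{-1/2}\}.$$

The second term is the rate of accelerated shift-and-invert methods [15, 5], with $n$ numbers sent per local matrix–vector product.

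### 3.2 Saddle-Point Problems

**Theorem 4.** Let $M\ge4$, $\kappa=\delta/\mu\ge C$, and let $n\ge\kappa^{200}$ be even. Worker $i$ holds an $n\times n$ matrix $D_i$ with $\|D_i\|\le\delta$, and $\bar D$ is their average. For a public vector $b'$, let $z^*$ solve
$$\min_x\max_w\;\frac\mu2\|x\|^2+\langle w,\bar Dx\rangle-\frac\mu2\|w\|^2-\langle b',x\rangle .$$
Suppose that on every such input a $B$-bit protocol returns $\hat z$ with $\|\hat z-z^*\|\le\|z^*\|/\kappa$ with probability at least $2/3$. Then
$$B\ge c\,n\min\{\kappa^2,\;\sqrt M\,\kappa\}.$$

For $\kappa\ge\sqrt M$, this matches the $\widetilde O(M+\sqrt M\kappa)$ local operator evaluations of accelerated variance reduction [16]. Both extensions are proved in Appendix C.

## 4 Conclusion

Under Hessian similarity, known methods have the optimal polynomial dependence on $n$, $M$ and $\kappa$ among all protocols in high dimension. No choice of sketch, quantizer, error feedback or local solver changes these exponents.

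The results have three limitations. The dimension must be polynomially large in $\kappa$, with an exponent we have not optimized. The bounds do not capture the logarithmic dependence on the target accuracy. Finally, the local losses in Theorem 1 need not be convex, and we make no claim about the subclass in which they are.

## Appendix A. Technical Statements

We use the following standard facts. See [17] for the first three.

**(F1)** A $d\times n$ matrix, $d\le n$, with independent $\mathcal N(0,1/n)$ entries has norm above $3$ with probability at most $e^{-n/2}$.

**(F2)** Under $\mathcal N(0,I/n)$, or its conditioning on a convex set, an $L$-Lipschitz function satisfies $\operatorname{Var}F\le L^2/n$ and $\log\mathbb Ee^{u(F-\mathbb EF)}\le u^2L^2/(2n)$.

**(F3)** Talagrand's inequality: a law $\nu$ can be coupled with $\mathcal N(0,s^2I)$ at mean squared distance at most $2s^2\,\mathrm{KL}(\nu\|\mathcal N(0,s^2I))$.

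**(F4)** The geometric Brascamp–Lieb inequality [18]: suppose linear maps $\pi_i$ on a Euclidean space satisfy $\pi_i\pi_i^\top=I$ and $\sum_it_i\pi_i^\top\pi_i=I$, with $t_i>0$. For a standard Gaussian vector $w$ and measurable sets $E_i$,
$$\mathbb P[\pi_iw\in E_i\text{ for all }i]\le\prod_i\mathbb P[\pi_iw\in E_i]^{t_i}.$$

**(F5)** If $X,Y$ are conditionally independent given $Z$ under $\mathbb P'$, then $I_{\mathbb P}(X;Y\mid Z)\le\mathrm{KL}(\mathbb P\|\mathbb P')$.

The next lemma records two classical Marchenko–Pastur estimates.

**Lemma 2 (Gaussian resolvents).** Let $n\ge4$.

1. If $\Gamma$ is $n\times n$ with independent $\mathcal N(0,1/n)$ entries and $s\ge1/n$, then $\mathbb E(\operatorname{tr}(\Gamma^\top\Gamma+s)^{-1})^2\le2n^2/s$. Consequently, $\mathbb E(\operatorname{tr}(A+s)^{-1})^2\le4n^2/s$.
2. If $\Gamma\sim\gamma$ and $\omega\succeq\lambda$ is deterministic, there is a scalar $\sigma>0$ with
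$$\|\mathbb E(\Gamma^\top\Gamma+\omega)^{-1}-(\omega+\sigma)^{-1}\|\le3/(n\lambda^{5/2}).$$

*Proof.* Let $\Gamma$ have $d$ rows, and put $W=\Gamma^\top\Gamma$ and $Q=(W+\omega)^{-1}$. Gaussian integration by parts gives
$$\mathbb E[WQ]=\tfrac1n\,\mathbb E\big[(d-\operatorname{tr}WQ)\,Q-QWQ\big].$$
For $d=n$ and $\omega=s$, we have $n-\operatorname{tr}WQ=s\operatorname{tr}Q$. Taking traces yields $\frac sn\mathbb E(\operatorname{tr}Q)^2\le n+\frac1{4s}\le2n$. The conditioning that defines $G$ has probability at least $1/2$, which proves part 1.

For $d=m$, put $\sigma=(m-\mathbb E\operatorname{tr}WQ)/n$. The gradient of $\operatorname{tr}WQ$ in $\Gamma$ is $2\Gamma Q\omega Q$, with squared Frobenius norm at most $4m/\lambda$. By (F2), $\operatorname{Var}(\operatorname{tr}WQ)\le2/\lambda$. Since $WQ=I-\omega Q$, the identity gives
$$\|(\omega+\sigma)\mathbb EQ-I\|\le(\sqrt{2/\lambda}+1)/(n\lambda).$$
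Multiplying by $(\omega+\sigma)^{-1}$ proves part 2. ∎

We next show that a mixture of centered Gaussians becomes nearly Gaussian in entropy after mild conditioning. The number of samples needed does not depend on the dimension.

**Lemma 3 (Pinning).** Let $\theta,\Pi$ be random elements, and let $\Sigma(\theta)$ be an $N\times N$ matrix with $a\preceq\Sigma(\theta)\preceq\rho a$, where $a>0$ and $\rho\ge e$. Given $(\theta,\Pi)$, let $z_1,z_2,\dots$ be independent samples from $\mathcal N(0,\Sigma(\theta))$.

For every $\epsilon\in(0,1)$, there are an integer $k\le C\rho^4\epsilon^{-6}\log\rho$ and a random element $\Xi$ with the following property. Put $\mathcal V=(\Pi,z_1,\dots,z_k)$ and $\mathcal W=(\mathcal V,\Xi)$, and draw $z\sim\mathcal N(0,\Sigma(\theta))$ given $(\theta,\mathcal W)$. Then
$$I(\theta;\Xi\mid\mathcal V)\le\epsilon N,\qquad h(z\mid\mathcal W)\ge\tfrac12\mathbb E\log\det\big(2\pi e\,\mathbb E[\Sigma(\theta)\mid\mathcal W]\big)-5\epsilon N .$$

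*Proof.* Put $\ell=1+\lceil\rho^2/\epsilon^2\rceil$, $K=\lceil\ell\log\rho/\epsilon^2\rceil$ and $\tau=\epsilon^2N$. The numbers $h_j=h(z_{j+1}\mid\Pi,z_1,\dots,z_j)$ are nonincreasing and lie in an interval of length $\frac N2\log\rho$. Hence some $k\le K\ell$ satisfies $h_k-h_{k+\ell}\le N\log\rho/(2K)$.

Write $y_j=z_{k+j}$ for $j\le\ell$. Given $\mathcal V$, the expected relative entropy of their joint law from the product of its marginals is
$$\sum_{j=0}^{\ell-1}(h_k-h_{k+j})\le\tau.$$
Independently for each $j$, draw $\theta_j$ from the posterior law of $\theta$ given $(\mathcal V,y_j)$. The same bound $\tau$ then holds for the pairs $(\theta_j,y_j)$. In particular, for $\Xi=(\theta_1,\dots,\theta_{\ell-1})$,
$$I(\theta_\ell;\Xi\mid\mathcal V)\le\tau.\tag{1}$$

Set $\bar y=\ell^{-1/2}\sum_jy_j$ and $\hat\Sigma=\ell^{-1}\sum_j\Sigma(\theta_j)$. Under the true law, $\bar y\sim\mathcal N(0,\Sigma(\theta))$ given $(\theta,\mathcal V)$, so $h(\bar y\mid\mathcal V)=h_k$. Under the product law, $\bar y\sim\mathcal N(0,\hat\Sigma)$ given $(\mathcal V,\theta_1,\dots,\theta_\ell)$.

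The true conditional law of $\bar y$ given these variables therefore has expected relative entropy at most $\tau$ from $\mathcal N(0,\hat\Sigma)$. By (F3), $\mathbb E\,\bar y^\top\hat\Sigma^{-1}\bar y\ge N-2\sqrt{2N\tau}$. Writing out the relative entropy gives
$$h_k\ge h(\bar y\mid\mathcal V,\theta_1,\dots,\theta_\ell)\ge\tfrac12\mathbb E\log\det(2\pi e\hat\Sigma)-3\epsilon N.\tag{2}$$

Given $(\theta,\mathcal V)$, the $\theta_j$ are i.i.d. Let $\Sigma_*=\mathbb E[\Sigma(\theta_1)\mid\theta,\mathcal V]$. Then $\mathbb E\|\hat\Sigma-\Sigma_*\|_F^2\le\rho^2a^2N/\ell$. Moreover, $\mathbb E[\Sigma(\theta_\ell)\mid\mathcal W]=\mathbb E[\Sigma_*\mid\mathcal W]$, and this predicts $\Sigma_*$ at least as well as the average of $\Sigma(\theta_1),\dots,\Sigma(\theta_{\ell-1})$. Thus
$$\mathbb E\big\|\mathbb E[\Sigma(\theta_\ell)\mid\mathcal W]-\hat\Sigma\big\|_F\le2\rho a\sqrt{N/(\ell-1)}\le2\epsilon a\sqrt N.$$
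On matrices $\succeq a$, the function $\log\det$ is $(\sqrt N/a)$-Lipschitz. Replacing $\hat\Sigma$ in (2) by $\mathbb E[\Sigma(\theta_\ell)\mid\mathcal W]$ therefore costs at most $\epsilon N$.

Finally, $(\theta_\ell,\mathcal V)$ has the same law as $(\theta,\mathcal V)$, so we may rename $\theta_\ell$ as $\theta$. For a fresh sample $z$, inequality (1) gives $h(z\mid\mathcal W)\ge h_k-\tau$. Both claims follow. ∎

## Appendix B. Resolvent Statements

Throughout this appendix, $\lambda$ is below a sufficiently small absolute constant and $n\ge\lambda^{-100}$.

### B.1 From independence to subordination

Conditionally on one party's matrix, the other party's matrix can be replaced by a publicly known one.

**Lemma 4 (Subordination).** Suppose that $G_1,G_2$ are conditionally independent given $\Pi$. There are a random element $\mathcal W$ containing $\Pi$ and $\mathcal W$-measurable symmetric matrices $\lambda\preceq\omega_1,\omega_2\preceq10$ such that $I(G;\mathcal W)\le I(G;\Pi)+\lambda n^2$ and
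$$\mathbb E\|R_g-(A_g+\omega_g)^{-1}\|_F^2\le C\lambda^2n,\tag{3}$$
$$\mathbb E\|\omega_1+\omega_2-\lambda-\bar R^{-1}\|_F^2\le C\lambda^6n.\tag{4}$$
Here $R_g=\mathbb E[R\mid G_g,\mathcal W]$ and $\bar R=\mathbb E[R\mid\mathcal W]$.

*Proof.* Given $G$, define
$$z=(x,v_1,v_2),\qquad x\sim\mathcal N(0,R),\qquad v_g=A_gx+\xi_g,$$
with independent standard Gaussian vectors $\xi_g$. The map $(x,\xi_1,\xi_2)\mapsto z$ and its inverse have norm at most $14$. We can therefore apply Lemma 3 with $\theta=G$, $N=3n$, $\rho=C/\lambda$ and $\epsilon=\lambda^6$. It gives $k\le\lambda^{-41}$. Each pinned sample carries at most $\frac N2\log\rho$ information about $G$, which proves the bound on $I(G;\mathcal W)$.

*Approximate independence.* Consider the joint law $\mathbb P$ of $(G,\mathcal V,x)$. Given $G$, the density of $(z_1,\dots,z_k,x)$ is a product of three terms: $(\det H)^{(k+1)/2}$, a factor not involving $G_2$, and a factor not involving $G_1$. Let $\mathbb P'$ be $\mathbb P$ reweighted by $(\det H)^{-(k+1)/2}$ and normalized. Under $\mathbb P'$, the matrices $G_1,G_2$ are conditionally independent given $(\mathcal V,x)$.

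The gradient of $\log\det H$ in $G$ is $2GR$, with squared Frobenius norm at most $n/\lambda$. By (F5) and (F2),
$$I(G_1;G_2\mid\mathcal V,x)\le\log\mathbb E\,e^{-\frac{k+1}2(\log\det H-\mathbb E\log\det H)}\le\frac{(k+1)^2}{8\lambda}\le\epsilon n .$$
Further conditioning on $\Xi$ adds at most $I(G;\Xi\mid\mathcal V,x)\le I(G;\Xi\mid\mathcal V)$. Hence
$$I(G_1;G_2\mid\mathcal W,x)\le4\epsilon n.\tag{5}$$

*Approximately linear regression.* Put $K_g=\mathbb E[A_gR\mid\mathcal W]\,\bar R^{-1}$, so that
$$K_1+K_2+\lambda=\bar R^{-1}.\tag{6}$$
Given $\mathcal W$, the vector $K_2x$ is the best linear predictor of $v_2$ from $x$. Its error covariance $T$ satisfies $T\preceq10$, because $A_2RA_2\preceq A_2$.

The entropy deficit in Lemma 3 is the relative entropy from the Gaussian law with the same covariance. It does not increase on passing to the marginal $(x,v_2)$. Subtracting the Gaussian upper bound on $h(x\mid\mathcal W)$ and using (5), we get
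$$h(v_2\mid x,G_1,\mathcal W)\ge\tfrac12\mathbb E\log\det(2\pi eT)-C\epsilon n .$$

Let $u=\mathbb E[v_2\mid x,G_1,\mathcal W]-K_2x$. Given $\mathcal W$, the vector $v_2-K_2x-u$ has covariance $T-\mathbb E[uu^\top\mid\mathcal W]$. The Gaussian upper bound on entropy and concavity of $\log\det$ give
$$h(v_2\mid x,G_1,\mathcal W)\le\tfrac12\mathbb E\log\det(2\pi eT)-\tfrac1{20}\mathbb E\|u\|^2 .$$
Therefore $\mathbb E\|u\|^2\le C\epsilon n$.

*The matrix equations.* Taking conditional expectations in $HR=I$ yields
$$I=(A_1+\lambda+K_2)R_1+\mathbb E[ux^\top\mid G_1,\mathcal W].$$
By Bessel's inequality,
$$\|\mathbb E[ux^\top\mid G_1,\mathcal W]R_1^{-1/2}\|_F^2\le\mathbb E[\|u\|^2\mid G_1,\mathcal W].$$
Since $R_1\succeq1/19$, it follows that
$$\mathbb E\|R_1^{-1}-A_1-(\lambda+K_2)\|_F^2\le C\epsilon n .$$

We have $(A_1+10)^{-1}\preceq R_1\preceq(A_1+\lambda)^{-1}$. Thus $R_1^{-1}-A_1$ belongs to the convex set of symmetric matrices between $\lambda$ and $10$. Let $\omega_1$ be the Frobenius projection of $\lambda+K_2$ onto this set. Its mean squared distance from each of $\lambda+K_2$ and $R_1^{-1}-A_1$ is at most $C\epsilon n$. Define $\omega_2$ symmetrically.

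Now (4) follows from (6). Inequality (3) follows because inversion is $\lambda^{-2}$-Lipschitz on matrices $\succeq\lambda$. ∎

### B.2 Stability under a change of measure

For $\omega\succ0$ and $Y\in\mathbb R^{m\times n}$, define
$$F_\omega(Y)=\omega^{1/2}(Y^\top Y+\omega)^{-1}\omega^{1/2}.$$
Then $0\preceq F_\omega(Y)\preceq I$ and $\operatorname{tr}F_\omega(Y)\ge n/2$. In the next lemma, it is essential that $\tau_0$ does not depend on $\lambda$.

**Lemma 5 (Stability).** Fix $\eta=10^{-12}$. There is an absolute constant $\tau_0>0$ such that the following holds. If $\nu$ is supported on $\{\|Y\|\le3\}$, $\mathrm{KL}(\nu\|\gamma)\le\tau_0n^2$, and $\lambda\preceq\omega\preceq11$, then some scalar $\sigma>0$ satisfies
$$\|\mathbb E_\nu F_\omega-\omega(\omega+\sigma)^{-1}\|_F^2\le\eta n .$$

*Proof.* Take $\tau_0=r^7$ for a small constant $r\in(0,1)$. By (F3), couple $Y\sim\nu$ and $\Gamma\sim\gamma$ so that $\Delta=\Gamma-Y$ satisfies $\mathbb E\|\Delta\|_F^2\le2r^7n$.

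Let $U$ be spanned by eigenvectors for the $m$ smallest eigenvalues of $\omega$, and let $w$ be the largest of these eigenvalues. Let $J$ be the number of singular values of the square matrix $\Gamma|_U$ below $2r$, plus the number of singular values of $\Delta$ above $r^3$. Lemma 2(1), applied to $\sqrt2\,\Gamma|_U$ with $s=8r^2$, bounds the expectation of the first count by $4rn$. Thus $\mathbb EJ\le6rn$.

Assume $\|\Gamma\|\le3$, and let $X$ denote either $Y$ or $\Gamma$. On a subspace $U_0\subset U$ of codimension at most $J$, we have $\|Xu\|\ge r\|u\|$. Put
$$L_X=(I+X\omega^{-1}X^\top)^{-1},\qquad Q_X=(X^\top X+\omega)^{-1}.$$
Since $\omega^{-1}\succeq P_U/w$, all but $J$ eigenvalues of $L_X$ are at most $w/(w+r^2)$.

For $x=u+v\in U_0\oplus U^\perp$, we have $r\|u\|\le\|Xx\|+3\|v\|$. Hence
$$\|x\|^2\le\frac{19}{r^2}\big(\|Xx\|^2+\|v\|^2\big)\le\frac{19\max\{1,1/w\}}{r^2}\;x^\top(X^\top X+\omega)x .$$
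So all but $J$ eigenvalues of $Q_X$ are at most $19\max\{1,1/w\}/r^2$. The product of these two eigenvalue bounds is at most $19/r^4$, whatever the value of $w$.

The resolvent identity gives
$$F_\omega(Y)-F_\omega(\Gamma)=\omega^{1/2}Q_YY^\top\,\Delta\,Q_\Gamma\omega^{1/2}+\omega^{1/2}Q_Y\,\Delta^\top\,\Gamma Q_\Gamma\omega^{1/2}.$$
Here $\omega^{1/2}Q_XX^\top=(\omega^{-1/2}X^\top L_X^{1/2})L_X^{1/2}$ and $\omega^{1/2}Q_X=(\omega^{1/2}Q_X^{1/2})Q_X^{1/2}$. Both bracketed factors are contractions. Each of the two summands therefore has at most $3J$ singular values above $\sqrt{19}\,r^{-2}r^3$.

The difference itself has norm at most one, so its squared Frobenius norm is at most $6J+76r^2n$. Including the event $\|\Gamma\|>3$,
$$\mathbb E\|F_\omega(Y)-F_\omega(\Gamma)\|_F^2\le(36r+76r^2+e^{-n/2})\,n .$$
Choose $r$ small and apply Lemma 2(2) to $\mathbb EF_\omega(\Gamma)$. ∎

### B.3 Solving the subordination equations

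**Lemma 6.** Let $\nu_1,\nu_2$ satisfy the hypotheses on $\nu$ in Lemma 5. Let $\lambda\preceq\omega_1,\omega_2\preceq10$ and $\Omega=\omega_1+\omega_2$. Suppose that, for $g=1,2$,
$$\big\|\Omega^{1/2}\,\mathbb E_{\nu_g}(Y^\top Y+\omega_g)^{-1}\,\Omega^{1/2}-I\big\|_F^2\le\eta n,\tag{7}$$
$$\mathbb E_{\nu_g}\operatorname{tr}(I+Y\omega_g^{-1}Y^\top)^{-1}\le\beta n.\tag{8}$$
Then at least $0.998n$ eigenvalues of $\Omega$ are at most $C\beta$.

*Proof.* Inequalities on a subspace refer to quadratic forms. Put $\omega_g'=\omega_g+\Omega/100$, and let $\sigma_g$ be given by Lemma 5 for $(\nu_g,\omega_g')$. Without loss of generality, $\sigma:=\sigma_1\ge\sigma_2$.

Since $\omega_g'\succeq\omega_g$ and $\Omega\preceq100\,\omega'_g$, Lemma 5 and (7) imply
$$\Omega^{1/2}(\omega_g'+\sigma_g)^{-1}\Omega^{1/2}\preceq I+E_g,\qquad\|E_g\|_F\le101\sqrt{\eta n}.$$
At most $n/1000$ eigenvalues of $E_g$ exceed $0.01$. Hence $\omega_g'+\sigma_g\ge0.99\,\Omega$ on a subspace of codimension at most $n/1000$.

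Add these two inequalities and use $\omega_1'+\omega_2'=1.02\,\Omega$. On a subspace $V$ of dimension at least $0.998n$, we obtain
$$\Omega\le2.1\,\sigma,\qquad\omega_1'\le2.2\,\sigma.\tag{9}$$
It remains to show that $\sigma\le10^7\beta$.

Let $w_1\le\dots\le w_n\le10$ be the eigenvalues of $\omega_1$. Since $\|Y\|\le3$, inequality (8) gives
$$\sum_{j\le m}\frac{w_j}{w_j+9}\le\beta n.$$
Thus $\sum_{j\le m}w_j\le19\beta n$, and at least $0.498n$ of the $w_j$ are at most $10^4\beta$.

Suppose that $\sigma>10^7\beta$. Intersecting the corresponding eigenspace with $V$ shows that $\omega_1'$ has at least $0.496n$ eigenvalues at most $0.03\sigma$. Together with (9), this gives
$$\operatorname{tr}\sigma(\omega_1'+\sigma)^{-1}\ge\Big(\frac{0.496}{1.03}+\frac{0.502}{3.2}\Big)n>0.6n .$$
But $\operatorname{tr}F_{\omega_1'}\ge n/2$, so Lemma 5 bounds the same trace by $(1/2+\sqrt\eta)n$. This is a contradiction. ∎

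### B.4 Proof of Theorem 2

Apply Lemma 4. Let $\nu_g$ be the conditional law of $G_g$ given $\mathcal W$, and put $\Omega=\omega_1+\omega_2$. We bound the expectations of the quantities in Lemma 6.

First, taking $\lambda_0\le c_0$,
$$\mathbb E\,\mathrm{KL}(\nu_g\|\gamma)\le I(G;\mathcal W)+1\le3c_0n^2.$$

Second, Lemma 2 gives $\mathbb E\|\lambda\bar R\|_F^2\le\lambda\,\mathbb E\operatorname{tr}R\le2n\sqrt\lambda$. The matrices $\Omega^{1/2}\bar R\,\Omega^{1/2}$ and $\bar R^{1/2}\Omega\bar R^{1/2}$ have the same eigenvalues. By (4) and $\bar R\preceq1/\lambda$,
$$\mathbb E\|\Omega^{1/2}\bar R\,\Omega^{1/2}-I\|_F^2\le Cn\sqrt\lambda.$$
By (3) and $\Omega\preceq20$, the left side of (7) also has expectation at most $Cn\sqrt\lambda$.

Third, the nonnegative trace in (8) equals $m-\operatorname{tr}A_g(A_g+\omega_g)^{-1}$. By (3), its expectation summed over $g$ is at most
$$n-\mathbb E\operatorname{tr}AR+C\lambda n=\lambda\,\mathbb E\operatorname{tr}R+C\lambda n\le Cn\sqrt\lambda .$$

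Apply Markov's inequality to these six quantities and to the one in (4). With probability at least $1/2$ over $\mathcal W$, all seven are at most $14$ times their stated bounds. If $c_0\le\tau_0/42$ and $\lambda_0$ is small, Lemma 6 applies on this event with $\beta=C\sqrt\lambda$.

On the same event, at most $C\lambda^4n$ eigenvalues of $\Omega-\lambda-\bar R^{-1}$ are below $-\lambda$. Consequently, $\bar R^{-1}\le\Omega\le C\sqrt\lambda$ on a subspace of dimension at least $0.9n$. So at least $0.9n$ eigenvalues of $\bar R$ are at least $c/\sqrt\lambda$, and
$$\operatorname{tr}((I-P)\bar R)\ge0.4\,cn/\sqrt\lambda.$$
The constant $c$ does not depend on $c_0$. Since $P$ is $\mathcal W$-measurable, taking expectations and decreasing $c_0$ completes the proof. ∎

## Appendix C. Communication Analysis

### C.1 Proof of Lemma 1

Fix the shared randomness, which is independent of the inputs. The inputs producing a given transcript form a product set over the players. The two groups, together with their matrices $G_1$ and $G_2$, are initially independent. They therefore remain independent given the transcript.

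Let $\mathsf P_G$ be the law of the transcript given $G$. Let $\mathsf Q_G$ be its law when the inputs are instead the independent vectors
$$s_g/\sqrt p+\sqrt{1-1/p}\;Z_{gi}.$$
Let $\mathsf Q_0$ be the latter law with $s_1=s_2=0$.

The centered noise vectors of one group form a standard Gaussian vector on $\{w\in(\mathbb R^D)^p:\sum_iw_i=0\}$. On this space, the maps $\pi_iw=w_i/\sqrt{1-1/p}$ satisfy (F4) with $t_i=1-1/p$. Applying (F4) to both groups gives
$$\mathsf P_G(\pi)\le\mathsf Q_G(\pi)^{1-1/p}$$
for every transcript $\pi$. There are at most $2^B$ transcripts, so
$$\mathrm{KL}(\mathsf P_G\|\mathsf Q_G)\le\frac1{p-1}\sum_\pi\mathsf P_G(\pi)\log\frac1{\mathsf P_G(\pi)}\le\frac B{p-1}.$$

By the Donsker–Varadhan inequality,
$$\mathrm{KL}(\mathsf P_G\|\mathsf Q_0)\le2\,\mathrm{KL}(\mathsf P_G\|\mathsf Q_G)+\log\sum_\pi\frac{\mathsf Q_G(\pi)^2}{\mathsf Q_0(\pi)} .$$
The last term is a Rényi divergence of order two. By data processing, it is at most the divergence between the two Gaussian input laws, which is $(\|s_1\|^2+\|s_2\|^2)/(1-1/p)$. Finally, $I(G;\Pi)\le\mathbb E\,\mathrm{KL}(\mathsf P_G\|\mathsf Q_0)$. ∎

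### C.2 A common reduction

Let $S_g$ be an $n\times n$ matrix determined by $G_g$, with rank at most $m$ and norm at most $9$. Put $c_1=\sqrt{c_0/324}$. Use the shares of Lemma 1 with $s_g=c_1\sqrt n\,S_g$, and set $Y_{gi}=X_{gi}/\sqrt n$. Then
$$\sum_{i\le p}Y_{gi}=c_1\sqrt p\,S_g,\qquad 2\big(\|s_1\|_F^2+\|s_2\|_F^2\big)\le c_0n^2/2.\tag{10}$$
Call the shares *admissible* if $\|Y_{gi}\|\le4$ for all $g,i$. By (F1), this fails with probability at most $2pe^{-n/2}$. Put $\alpha=c_0/(8\sqrt\lambda)$.

**Lemma 7.** Let $\lambda$ be below a sufficiently small absolute constant, $n\ge\lambda^{-100}$ and $2\le p\le n$. Consider a $B$-bit protocol that receives the shares and a public unit vector $b$. Suppose that, whenever the shares are admissible and $b^\top Rb\ge4\alpha$, it returns with probability at least $2/3$ a vector $y\ne0$ satisfying
$$\langle b,y\rangle^2\ge\alpha\,y^\top Hy.\tag{11}$$
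Then $B\ge c\,pn/\sqrt\lambda$.

*Proof.* Set
$$p_0=c_0^2/192,\qquad K=256/(c_0p_0),\qquad\Lambda=K^2\lambda,\qquad t=\lceil7K^2n\sqrt\lambda/p_0\rceil.$$
For small $\lambda$, we have $t\le n/2$.

Run the protocol $t$ times on the same shares, with fresh randomness. In call $j$, let $V_j$ be the span of the earlier outputs, and draw $b_j$ uniformly from the unit sphere of $V_j^\perp$. Let $\Pi$ comprise all transcripts and shared randomness, and let $P$ project onto the span of all outputs.

Suppose that $2tB/(p-1)\le c_0n^2/2$. By Lemma 1 and (10), Theorem 2 applies. Since $V_j$ lies in the range of $P$, every $j$ satisfies
$$\mathbb E\,b_j^\top Rb_j\ge\tfrac1n\mathbb E\operatorname{tr}((I-P)R)\ge8\alpha.$$
The fourth moments of the uniform law on the sphere and Lemma 2 give
$$\mathbb E(b_j^\top Rb_j)^2\le12\,\mathbb E(\operatorname{tr}R)^2/n^2\le48/\lambda.$$
By the Paley–Zygmund inequality, $b_j^\top Rb_j\ge4\alpha$ with probability at least $p_0$.

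Lemma 2 also gives $\mathbb E\,b_j^\top(A+\Lambda)^{-1}b_j\le4/\sqrt\Lambda$. This quadratic form therefore exceeds $\alpha/2$ with probability at most $p_0/4$. The shares are inadmissible with probability at most $p_0/4$. Thus, with probability at least $p_0/3$, the output $y_j$ satisfies (11) and
$$b_j^\top(A+\Lambda)^{-1}b_j\le\alpha/2.$$

On this event, let $w_j$ be the component of $y_j$ that is $H$-orthogonal to $V_j$, normalized so that $w_j^\top Hw_j=1$. Because $b_j\perp V_j$, this component is nonzero and $\langle b_j,w_j\rangle^2\ge\alpha$. By Cauchy–Schwarz,
$$\alpha\le\frac\alpha2\,w_j^\top(A+\Lambda)w_j\le\frac\alpha2\big(1+\Lambda\|w_j\|^2\big).$$
Hence $\|w_j\|^2\ge1/\Lambda$.

The vectors $w_j$ so obtained are $H$-orthonormal, so $\sum_jw_jw_j^\top\preceq R$. Taking traces and expectations gives
$$\frac{tp_0}{3\Lambda}\le\mathbb E\operatorname{tr}R\le\frac{2n}{\sqrt\lambda},$$
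contrary to the choice of $t$. Therefore $B>c_0(p-1)n^2/(4t)\ge c\,pn/\sqrt\lambda$. ∎

### C.3 Proofs of Theorems 1, 3 and 4

In Theorem 3, write $\kappa=1/\varepsilon$. For a small absolute constant $c_2$, put
$$p=\min\{\lfloor M/2\rfloor,\lfloor c_2\kappa^2\rfloor\}\ge2,\qquad q=\lfloor M/(2p)\rfloor .$$
Give each of the $2p$ shares to $q$ workers, and give the zero matrix to the remaining workers. Write $Y_i$ for the matrix of worker $i$. The players of Lemma 1 can simulate the workers at no extra cost. A worker whose matrix has norm above $4$ sends zeros. By (10),
$$\frac1M\sum_iY_i=a(S_1+S_2),\qquad a=\frac{c_1q\sqrt p}M\in\Big[\frac{c_1}{4\sqrt p},\frac{c_1}{2\sqrt p}\Big].$$
The number $4/(a\kappa)$ lies between $1/\kappa$ and $16\sqrt{c_2}/c_1$. Thus, for small $c_2$, the choices of $\lambda$ below satisfy the hypotheses of Lemma 7 and give $\alpha\ge1$.

We will use one observation. Write $\|v\|_H^2=v^\top Hv$. If $b^\top Rb\ge4\alpha$ and
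$$\|y-Rb\|_H^2\le\tfrac12\,b^\top Rb,\tag{12}$$
then (11) holds. Indeed, $y\neq0$ and
$$\frac{\langle b,y\rangle^2}{\|y\|_H^2}\ge2\langle b,y\rangle-\|y\|_H^2\ge\tfrac12\,b^\top Rb.$$

*Proof of Theorem 1.* Take $S_g=A_g$ and $\lambda=4/(a\kappa)$, and define
$$f_0(x)=\frac\mu2\|x\|^2-\frac{\delta a}4\langle b,x\rangle,\qquad f_i(x)=f_0(x)+\frac\delta8\,x^\top Y_ix .$$
Then $f(x)=\frac{\delta a}4\big(\frac12x^\top Hx-\langle b,x\rangle\big)$. For admissible shares, Assumption 1 holds, and the required accuracy is exactly (12). Lemma 7 gives
$$B\ge c\,pn\sqrt{a\kappa}\ge c\,np^{3/4}\sqrt\kappa\ge c\,n\min\{\kappa^2,M^{3/4}\sqrt\kappa\}.\qquad∎$$

*Proof of Theorem 3.* Use the same $S_g$ and $\lambda$, and put
$$C_i=\frac1{10}\Big(5I-\frac{Y_i+Y_i^\top}2+\frac a\alpha\,bb^\top\Big).$$
For admissible shares, $0\preceq C_i\preceq I$. The average is $\bar C=\frac12I-\frac a{10}(A-bb^\top/\alpha)$.

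Suppose that $b^\top Rb\ge4\alpha$. For $x=Rb$,
$$x^\top(H-bb^\top/\alpha)x\le-3\,b^\top Rb\le-3\lambda\|x\|^2 .$$
A successful output minimizes this Rayleigh quotient up to an additive error $10\varepsilon/a=2.5\lambda$. It therefore satisfies $y^\top(H-bb^\top/\alpha)y\le0$, which is (11). Lemma 7 gives the same bound as in Theorem 1. ∎

*Proof of Theorem 4.* Pad $G_1$ and $G_2$ with zero rows to obtain $S_1,S_2$ with $S_1+S_2=G$. Put
$$D_i=\delta Y_i/4,\qquad\sqrt\lambda=4/(a\kappa),\qquad b'=\mu b/\lambda.$$
Then $\bar D=\mu G/\sqrt\lambda$. The saddle point is $x^*=Rb$, $w^*=Gx^*/\sqrt\lambda$, and $\|z^*\|^2=b^\top Rb/\lambda$. The $x$-component $y$ of a successful output satisfies
$$\|y-Rb\|_H^2\le\frac{19\,b^\top Rb}{\lambda\kappa^2}=\frac{19a^2}{16}\,b^\top Rb\le\tfrac12\,b^\top Rb .$$
Thus (12) holds, and Lemma 7 gives $B\ge c\,pna\kappa\ge c\,n\sqrt p\,\kappa$, which is the claimed bound. ∎

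## References

1. A. Shestakov, V. Aletov, A. Beznosikov. On Johnson–Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.
2. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
3. D. Lin, Y. Han, H. Ye, Z. Zhang. Stochastic distributed optimization under average second-order similarity: algorithms and analysis. NeurIPS, 2023.
4. D. Bylinkin, A. Beznosikov. Accelerated methods with compressed communications for distributed optimization problems under data similarity. AAAI, 2025.
5. Z. Allen-Zhu. Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
6. Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.
7. A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
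8. D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
9. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
10. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
11. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
12. A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications, 2008.
13. Y. Geng, C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. IEEE Trans. Inform. Theory, 2014.
14. L. Pastur, V. Vasilchuk. On the law of addition of random matrices. Comm. Math. Phys., 2000.
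15. D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.
16. B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.
17. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
18. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. Invent. Math., 1998.
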